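# Strong duality with super efficiency and the recession cone of the upper image

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu (2017) asserted that, for a cone with a bounded base, every super minimizer of a nearly subconvexlike set-valued problem satisfying Slater's condition yields a super maximizer of four dual problems. We show that this fails in every objective space of dimension at least two, and we find the condition that replaces it. The main theorem concerns convex Slater problems with closed upper images in a Banach space. It excludes only idle constraints, for which some boundary weight has a finite optimal value but the constraint affects no such value. In this setting the Lagrange-Wolfe dual has a super maximizer if and only if the upper image is a proper subset whose recession cone contains a Henig dilation of the ordering cone. Strong and converse duality with super efficiency then hold for all four duals. In locally convex spaces we give sufficient conditions under near subconvexlikeness, and show that they cannot be weakened as conditions on a closed convex upper image with interior points.

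**Keywords:** Super efficiency, set-valued optimization, strong duality, converse duality, dilating cone, recession cone.

**2020 MSC:** 90C29, 90C46, 49N15.

## 1. Introduction

Super efficiency was introduced by Borwein and Zhuang [2] and carried over to locally convex spaces by Zheng [14]. When the ordering cone has a bounded base, it means efficiency with respect to a slightly larger cone, in the spirit of Henig [6]. Multiplier rules for super minimizers of set-valued problems were proved in [7, 10, 11]. More recent rules use processes instead of operators as multipliers [4, 5]. These rules concern minimality for a Lagrangian, which is a different matter from proper maximality in a dual problem.

Mehra [7] and Xia and Qiu [10] showed that a primal super minimizer gives an ordinary maximizer of the Lagrange dual. Whether the dual solution is also *properly* efficient is more delicate. Sach, Kim and Lee [8] gave counterexamples to several claims of this kind for multiobjective programs, together with conditions that repair them. Sach and Tuan [9] gave sufficient conditions for Benson proper efficiency in the nearly subconvexlike setting. For super efficiency, Yu [13, Theorems 3.4, 3.10, 3.15 and 3.21] stated that a bounded base, near subconvexlikeness and Slater's condition suffice, for the Lagrange-Wolfe dual, the Mond-Weir dual and two mixed duals.

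Those four theorems are false as stated (Proposition 3.4), so an improvement must first identify the right hypothesis. Our main result, Theorem 3.7, gives a necessary and sufficient one. Let the objective space be a Banach space ordered by a cone $\mathcal C$ with a bounded base. Consider a convex Slater problem with closed upper images whose constraint is not idle (Definition 2.4), and let $P$ be the set of feasible values plus $\mathcal C$. Then the Lagrange-Wolfe dual has a super maximizer exactly when $P$ is not the whole space and is invariant under a dilation of $\mathcal C$. In that case, the super maximal values of each of the four duals are exactly the primal super minimal values. Thus, in this class, Lagrange-Wolfe strong duality with super efficiency holds at all super minimizers or at none. We know of no earlier characterization of this kind. The main work is the proof of necessity; the more elementary sufficient conditions below may overlap with those of [8, 9].

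We do not characterize problems with idle constraints. For the other three duals, we obtain the same characterization when no boundary weight has a finite value. Otherwise we prove that our conditions are the weakest possible in terms of $P$, provided $P$ is closed, convex and has interior points.

Section 2 contains notation and standard separation results. Section 3 gives the counterexample and the duality theorems. It ends with a restriction of the duals under which the hypotheses of [13] do suffice.

## 2. Notations and preliminaries

Let $X,Y,Z$ be real Hausdorff locally convex spaces. Let $\mathcal C\subset Y$ and $\mathcal K\subset Z$ be pointed closed convex cones with $\operatorname{int}\mathcal K\ne\emptyset$, and let $\mathcal C^+,\mathcal K^+$ be their dual cones. The set of continuous linear maps $T:Z\to Y$ with $T(\mathcal K)\subset\mathcal C$ is denoted by $L_+(\mathcal K,\mathcal C)$.

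**Throughout, $\mathcal C$ has a bounded base $\Theta$.** That is, $\Theta$ is nonempty, bounded and convex, $0\notin\operatorname{cl}\Theta$, and $\mathcal C=\operatorname{cone}\Theta$. Put
$$\Theta^{st}=\{\lambda\in Y^*:\inf\lambda(\Theta)>0\}.$$
Fix $\varphi\in Y^*$ with $\varphi\ge2$ on $\Theta$. Let $\mathcal V$ be the family of open convex balanced neighborhoods of $0$ on which $|\varphi|<1$. For $V\in\mathcal V$, define the dilating cone
$$D_V=\bigcup_{t>0}t(\Theta+V).$$
It is open and convex, does not contain $0$, contains $\mathcal C\setminus\{0\}$, and satisfies $D_V+\mathcal C\subset D_V$.

For $y\in A\subset Y$, write $y\in\operatorname{Max}A$ if $A\cap(y+\mathcal C)=\{y\}$. Write $y\in\operatorname{SuMin}A$ if, for each neighborhood $W$ of $0$, there is a neighborhood $U$ of $0$ with
$$\operatorname{cl}\operatorname{cone}(A-y)\cap(U-\mathcal C)\subset W.$$
Set $\operatorname{SuMax}A=-\operatorname{SuMin}(-A)$. The following facts are known (see [2, 10, 14]); we include their short proofs.

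**Lemma 2.1.**

(i) *A point $y\in A$ lies in $\operatorname{SuMin}A$ if and only if $A\cap(y-D_V)=\emptyset$ for some $V\in\mathcal V$. The same holds for $\operatorname{SuMax}A$ with $y+D_V$.*

(ii) *A nonzero $\lambda\in Y^*$ that is bounded below on some $D_V$ belongs to $\Theta^{st}$. Every $\lambda\in\Theta^{st}$ is positive on some $D_V$, so its minimizers over $A$ belong to $\operatorname{SuMin}A$.*

(iii) *If $A$ is nonempty, convex and disjoint from $y-D_V$, then some $\nu\in\Theta^{st}$ is bounded below on $A$.*

*Proof.* (i) Let $N=\operatorname{cl}\operatorname{cone}(A-y)$. Since $V$ is open, the stated condition is equivalent to $N\cap(V-\Theta)=\emptyset$. If $y\in\operatorname{SuMin}A$, choose $U\in\mathcal V$ corresponding to $W=\{|\varphi|<1\}$. As $\varphi<-1$ on $U-\Theta$, this set misses $N$.

Conversely, given $W$, choose a balanced neighborhood $W'$ with $W'+W'\subset W$, and $\delta>0$ with $\delta\Theta\subset W'$. Put $U=\delta V\cap W'$. If $w-t\theta\in N$ with $w\in U$, $t\geq 0$ and $\theta\in\Theta$, then $t<\delta$, since otherwise $w/t-\theta\in N\cap(V-\Theta)$. Hence $w-t\theta\in W$.

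(ii) Such a $\lambda$ is nonnegative on $D_V$, so $\inf\lambda(\Theta)\ge\sup\lambda(V)>0$. For the second assertion, take $V$ on which $|\lambda|<\inf\lambda(\Theta)$ and apply (i).

(iii) Separate $A$ from the open convex set $y-D_V$ and use (ii). ∎

For $F:X\to2^Y$ and $G:X\to2^Z$, consider
$$\text{(SOP)}\qquad \text{minimize }F(x)\quad\text{subject to}\quad G(x)\cap(-\mathcal K)\neq\emptyset .$$
Its feasible set is $\Omega$. A pair $(\bar x,\bar y)$ is a *super minimizer* if $\bar x\in\Omega$ and $\bar y\in F(\bar x)\cap\operatorname{SuMin}F(\Omega)$. Put
$$M=\bigcup_{x\in X}F(x)\times G(x),\qquad E=M+(\mathcal C\times\mathcal K),\qquad P_b=\{y:(y,b)\in E\}.$$
Thus $P:=P_0=F(\Omega)+\mathcal C$ is the *upper image* of (SOP), and $P_b$ is the upper image for the constraint $G(x)\cap(b-\mathcal K)\ne\emptyset$. We use the following hypotheses.

* **(S)** There is $(u',v')\in M$ with $v'\in-\operatorname{int}\mathcal K$.
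* **(A)** Condition (S) holds, $(\bar x,\bar y)$ is a super minimizer, $\bar z\in G(\bar x)\cap(-\mathcal K)$, and $\operatorname{cl}\operatorname{cone}(E-(\bar y,0))$ is convex.
* **(B)** Condition (S) holds, $\operatorname{cl}E$ is convex, and $P_b$ is closed for every $b\in\mathcal K$.

Condition (A) is the hypothesis of [13]. Its last clause says that $(F-\bar y,G)$ is nearly subconvexlike [12]. Condition (B) is what we mean by a convex Slater problem with closed upper images. It implies (A) at every super minimizer.

The next multiplier rule is due to Xu and Zhu [11]; see also [13, Lemma 2.10].

**Lemma 2.2.** *Under (A), there are $\lambda\in\Theta^{st}$ and $\mu\in\mathcal K^+$ such that $\mu(\bar z)=0$ and $\lambda(u)+\mu(v)\ge\lambda(\bar y)$ for all $(u,v)\in M$.*

*Proof.* Choose $V$ with $F(\Omega)\cap(\bar y-D_V)=\emptyset$. Then $P$ also misses $\bar y-D_V$. Hence the open cone $(-D_V)\times(-\operatorname{int}\mathcal K)$ misses $E-(\bar y,0)$, and so misses its closed conical hull. Separation gives $(\lambda,\mu)\neq0$ that is nonnegative on $E-(\bar y,0)$, with $\lambda\ge0$ on $D_V$ and $\mu\in\mathcal K^+$. Condition (S) excludes $\lambda=0$, so $\lambda\in\Theta^{st}$. Testing with $(\bar y,\bar z)$ gives $\mu(\bar z)\ge0$, whence $\mu(\bar z)=0$. ∎

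We also need the usual scalar multiplier theorem, in the following form.

**Lemma 2.3.** *Assume (B) and let $b\in\mathcal K$.*

(i) *$P_b$ is nonempty and convex.*

(ii) *If $\lambda\in Y^*$ and $m=\inf\lambda(P_b)>-\infty$, then $\lambda\in\mathcal C^+$, and there is $\mu\in\mathcal K^+$ with*
$$\lambda(u)+\mu(v-b)\ge m\qquad\text{for all }(u,v)\in E.\tag{2.1}$$

(iii) *If, in addition, $\lambda\in\Theta^{st}$ and $y\in P_b$ satisfies $\lambda(y)=m$, then there is $v\in b-\mathcal K$ with $(y,v)\in M$ and $\mu(v)=\mu(b)$.*

*Proof.* (i) We have $u'\in P_b$. Let $(y,b)\in\operatorname{cl}E$ and $0<t\le1$. The point $(1-t)(y,b)+t(u',v')$ belongs to $\operatorname{cl}E$, and its second coordinate lies in the open set $b-\operatorname{int}\mathcal K$. Its first coordinate therefore lies in $\operatorname{cl}P_b=P_b$. Letting $t\to0$ gives $y\in P_b$. So $P_b$ is a section of the convex set $\operatorname{cl}E$.

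(ii) Since $P_b+\mathcal C=P_b$, we have $\lambda\in\mathcal C^+$. If $\lambda=0$, take $\mu=0$. Otherwise separate $\operatorname{cl}E$ from the open convex set $\{\lambda<m\}\times(b-\operatorname{int}\mathcal K)$, which it does not meet. The separating functional has the form $(a\lambda,\mu)\neq0$ with $a\ge0$ and $\mu\in\mathcal K^+$, and
$$a\lambda(u)+\mu(v)\ge am+\mu(b)\qquad\text{on }E.$$
As $b-v'\in\operatorname{int}\mathcal K$, we must have $a>0$. Divide by $a$.

(iii) Write $y=u+c$ with $c\in\mathcal C$, $(u,v)\in M$ and $v\in b-\mathcal K$. Since $u\in P_b$, we get $\lambda(c)\le0$, so $c=0$. Now (2.1) gives $\mu(v-b)\ge0$, and the reverse inequality is clear. ∎

For $\lambda\in\mathcal C^+$, the optimal values with and without the constraint are
$$p(\lambda)=\inf\lambda(P),\qquad q(\lambda)=\inf\{\lambda(u):(u,v)\in M\}\le p(\lambda).$$

**Definition 2.4.** A *boundary weight* is a nonzero element of $\mathcal C^+\setminus\Theta^{st}$. Let $\Lambda_\partial$ be the set of boundary weights with $p(\lambda)>-\infty$. The constraint is *idle* if $\Lambda_\partial\ne\emptyset$ and $q(\lambda)=p(\lambda)$ for every $\lambda\in\Lambda_\partial$.

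For $\mathcal C=\mathbb R^n_+$, the boundary weights are the nonzero nonnegative vectors with a zero entry. The constraint is never idle when the projection of $E$ to $Y$ is dense, because then $q(\lambda)=-\infty$ for $\lambda\neq0$. This covers all problems in which $F$ is a surjective linear operator and $G$ has nonempty values.

## 3. Strong duality

For $T\in L_+(\mathcal K,\mathcal C)$, put $L_T=\{u+Tv:(u,v)\in M\}$. Call $(u,v,\lambda,\mu)$ a *Lagrange quadruple* if $\lambda\in\Theta^{st}$, $\mu\in\mathcal K^+$, and $(u,v)\in M$ minimizes the functional $(\lambda,\mu)$ over $M$. Fix $\bar c\in\mathcal C\setminus\{0\}$.

The four duals of [13] are listed below, with their subgradient conditions written out. In each of them, $\xi\in X$ and $(u,v)\in F(\xi)\times G(\xi)$.

| Dual | Maximize | Further constraints | Set of values |
|---|---|---|---|
| (LWD) | $u+Tv$ | $T\in L_+(\mathcal K,\mathcal C)$, $u+Tv\in\operatorname{SuMin}L_T$ | $S_1$ |
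| (MWD) | $u$ | those of (LWD), and $Tv\in\mathcal C$ | $S_2$ |
| (MLWD) | $u+\mu(v)\bar c$ | $(u,v,\lambda,\mu)$ is a Lagrange quadruple, $\lambda(\bar c)=1$ | $S_3$ |
| (MMWD) | $u$ | $(u,v,\lambda,\mu)$ is a Lagrange quadruple, $\mu(v)\ge0$ | $S_4$ |

A *super maximizer* of the $i$-th dual is a feasible point whose value lies in $\operatorname{SuMax}S_i$.

**Lemma 3.1.** *Let $(u,v,\lambda,\mu)$ be a Lagrange quadruple and $c\in\mathcal C\setminus\{0\}$. Then $T=\mu(\cdot)c/\lambda(c)$ satisfies the constraints of (LWD), so*
$$u+\frac{\mu(v)}{\lambda(c)}\,c\in S_1.\tag{3.1}$$
*For $c=\bar c$, this point belongs to $S_3$. If $\mu(v)=0$, then $u$ belongs to all four sets $S_i$. Moreover, $S_3\subset S_1$ and $S_4\subset S_2\subset S_1-\mathcal C$.*

*Proof.* We have $T\in L_+(\mathcal K,\mathcal C)$ and $\lambda\circ T=\mu$. Thus $u+Tv$ minimizes $\lambda$ over $L_T$, and Lemma 2.1(ii) applies. Dividing $(\lambda,\mu)$ by $\lambda(\bar c)$ gives a feasible point of (MLWD). If $\mu(v)\ge0$, then $Tv\in\mathcal C$. The remaining assertions follow from these facts and the definitions. ∎

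**Definition 3.2.** Under (A), *strong duality holds at $(\bar x,\bar y)$* for one of the duals if that dual has a super maximizer $(\bar x,\bar y,\bar z,T)$ with $T\bar z=0$, or $(\bar x,\bar y,\bar z,\lambda,\mu)$ with $\mu(\bar z)=0$, as appropriate.

This is the conclusion asserted in [13]. By Lemmas 2.2 and 3.1, feasible points of this form exist. Strong duality is therefore equivalent to $\bar y\in\operatorname{SuMax}S_i$.

### 3.1. Weak duality and a counterexample

The following is a variant of [13, Theorem 3.2].

**Theorem 3.3 (Weak Duality).** *For each $i$ and each $y\in S_i$, there is $V\in\mathcal V$ with $\operatorname{cl}P\cap(y-D_V)=\emptyset$. In particular, $S_i\cap\operatorname{int}\operatorname{cl}P=\emptyset$.*

*Proof.* By Lemma 3.1, $y\in y'-\mathcal C$ for some $T\in L_+(\mathcal K,\mathcal C)$ and $y'\in\operatorname{SuMin}L_T$. Choose $V$ with $L_T\cap(y'-D_V)=\emptyset$. If $(u,v)\in M$ and $v\in-\mathcal K$, then $u=(u+Tv)-Tv\in L_T+\mathcal C$. Hence $P\subset L_T+\mathcal C$. So $P$, and therefore $\operatorname{cl}P$, misses the open set $y'-D_V\supset y-D_V$. Finally, $y$ is a limit of points of $y-D_V$. ∎

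The neighborhood $V$ depends on the dual point, whereas super maximality requires one neighborhood for all dual points. The proof of [13, Theorem 3.4] interchanges these quantifiers, and the other three strong duality theorems there are deduced from it.

**Proposition 3.4.** *Let $\dim Y\ge2$. There is a problem with $X=\mathbb R$ in which every point of the graph of $F$ satisfies (A), but strong duality holds at no such point for any of the four duals.*

*Proof.* Choose a two-dimensional subspace $\Pi$ that meets $\Theta$. It has a basis $a,a'$ with $a\in\mathcal C$ and $\mathcal C\cap\Pi\subset\mathbb R_+a+\mathbb R_+a'$. Fix $k\in\operatorname{int}\mathcal K$ and put
$$f(x)=e^xa+e^{-x}a',\qquad F(x)=\{f(x)\},\qquad G(x)=\{-k\}.$$
The set $f(\mathbb R)+\mathbb R_+a=\{sa+ta':t>0,\ s\ge1/t\}$ is convex. Hence $E$ is convex. Clearly (S) holds.

Define $h_x\in\Pi^*$ by $h_x(a)=e^{-x}$ and $h_x(a')=e^x$. Then $f(x)$ minimizes $h_x$ over $f(\mathbb R)$. The line $\ker h_x=\mathbb Rd$ meets $\mathcal C$ only at $0$.

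We claim that $0\notin\operatorname{cl}(\Theta+\mathbb Rd)$. If a net $\theta_j+s_jd$ tended to $0$, boundedness of $\Theta$ would make $(s_j)$ eventually bounded. A convergent subnet would then give a point of $\operatorname{cl}\Theta\cap\mathbb Rd$, which is empty. So we can separate $\mathbb Rd$ from some $\Theta+V$. This gives $\lambda_x\in\Theta^{st}$ whose restriction to $\Pi$ is a positive multiple of $h_x$.

It follows that $(x,f(x))$ is a super minimizer and that $(f(x),-k,\lambda_x,0)$ is a Lagrange quadruple. Thus $f(\mathbb R)\subset S_i$ for all $i$. For any $\bar y\in f(\mathbb R)$ and $V\in\mathcal V$, we have $e^{-x}(f(x)-\bar y)\to a\in D_V$ as $x\to+\infty$. Hence $S_i$ meets $\bar y+D_V$, and $\bar y\notin\operatorname{SuMax}S_i$. ∎

For $\mathcal C=\mathbb R^2_+$, the example is simply the minimization of $(e^x,e^{-x})$. The argument applies to any dual whose set of values contains all primal super minimal values.

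### 3.2. Lagrange-Wolfe strong duality

We begin with a sufficient condition, valid in locally convex spaces.

**Theorem 3.5 (Strong Duality).** *Assume (A), and suppose that*
$$\bar y+D_V\subset\operatorname{cl}P\quad\text{for some }V\in\mathcal V.\tag{3.2}$$
*Then strong duality holds at $(\bar x,\bar y)$ for all four duals.*

*Proof.* The open set $\bar y+D_V$ lies in $\operatorname{int}\operatorname{cl}P$, so it misses each $S_i$ by Theorem 3.3. Apply Lemma 2.1(i). ∎

If $\dim Y=1$, then $D_V=\mathcal C\setminus\{0\}$ and (3.2) is automatic. So the theorems of [13] hold for all problems with values in $Y$ exactly when $\dim Y=1$.

Necessity rests on the next lemma. It shows that a single boundary weight affected by the constraint rules out every dual super maximizer. The idea is to let $\lambda(c)$ tend to zero in (3.1), while $\mu(v)$ stays away from zero and $u$ grows more slowly than $1/\lambda(c)$.

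**Lemma 3.6.** *Let $Y$ be a Banach space and assume (B). Suppose that $q(\lambda)<p(\lambda)$ for some $\lambda\in\Lambda_\partial$. Then (LWD) has no super maximizer. If also $\lambda(\bar c)=0$, the same is true of (MLWD).*

*Proof.* We may assume $S_1\ne\emptyset$. By Theorem 3.3 and Lemma 2.1(iii), there is $\nu\in\Theta^{st}$ with $p(\nu)>-\infty$. Let $R=\sup_{\theta\in\Theta}\|\theta\|$, and scale $\nu$ so that $\inf\nu(\Theta)>R$. Then $\nu+w\in\Theta^{st}$ whenever $\|w\|\le1$.

*Step 1: relaxing the constraint.* Choose $(\hat u,\hat v)\in M$ with $\lambda(\hat u)<p(\lambda)$. Lemma 2.3(ii), applied at right-hand side $0$, gives $\mu_\lambda,\mu_\nu\in\mathcal K^+$ such that, for all $b\in\mathcal K$,
$$\inf\lambda(P_b)\ge p(\lambda)-\mu_\lambda(b),\qquad \inf\nu(P_b)\ge p(\nu)-\mu_\nu(b).$$
Fix $b\in\operatorname{int}\mathcal K$ so small that
$$m:=\inf\lambda(P_b)>\lambda(\hat u).$$
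Both $m$ and $m':=\inf\nu(P_b)$ are finite. Since $b\in\operatorname{int}\mathcal K$, there is $\rho>0$ with $\hat v-b\in\rho b-\mathcal K$.

*Step 2: minimizers of controlled size.* For $n\ge1$, choose $a_n\in P_b$ with $\lambda(a_n)\le m+1/(2n)$. Then choose $0<t_n\le1/n$ such that
$$t_n\|a_n\|\le\frac1n,\qquad t_n\big(\nu(a_n)-m'\big)\le\frac1{2n}.$$
The value of $\lambda+t_n\nu$ at $a_n$ is within $1/n$ of its infimum over the closed set $P_b$. Ekeland's principle [3] gives $u_n\in P_b$, with $t_n\|u_n-a_n\|\le1/n$, that minimizes
$$y\mapsto(\lambda+t_n\nu)(y)+t_n\|y-u_n\|$$
over $P_b$. Since $P_b$ is convex, the subdifferential sum rule gives $w_n\in Y^*$ with $\|w_n\|\le1$ such that $u_n$ minimizes
$$\lambda_n:=\lambda+t_n(\nu+w_n)\in\Theta^{st}$$
over $P_b$. By construction,
$$t_n\|u_n\|\le2/n.\tag{3.3}$$

*Step 3: the multiplier term stays positive.* By Lemma 2.3(ii) and (iii), there is a Lagrange quadruple $(u_n,v_n,\lambda_n,\mu_n)$ with $\alpha_n:=\mu_n(v_n)=\mu_n(b)$. Testing (2.1) at $(\hat u,\hat v)$ gives
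$$\lambda_n(u_n)\le\lambda_n(\hat u)+\mu_n(\hat v-b)\le\lambda_n(\hat u)+\rho\alpha_n .$$
On the other hand, $\lambda_n(u_n)\ge m-(\|\nu\|+1)t_n\|u_n\|$. By (3.3),
$$\liminf_n\alpha_n\ge\frac{m-\lambda(\hat u)}{\rho}>0.\tag{3.4}$$

*Step 4: dual values in every translated dilating cone.* Since $\inf\lambda(\Theta)=0$, we can choose $\theta_n\in\Theta$ with $\lambda(\theta_n)\le t_n$. Then
$$0<\lambda_n(\theta_n)\le t_n\big(1+(\|\nu\|+1)R\big).$$
Put $s_n=\alpha_n/\lambda_n(\theta_n)$. By (3.4), $\liminf t_ns_n>0$. Hence $s_n\to\infty$, and $\|u_n\|/s_n\to0$ by (3.3).

By (3.1), $y_n:=u_n+s_n\theta_n\in S_1$. For any $y\in Y$ and $V\in\mathcal V$, and all large $n$,
$$y_n-y=s_n\Big(\theta_n+\frac{u_n-y}{s_n}\Big)\in D_V .$$
Lemma 2.1(i) now gives $\operatorname{SuMax}S_1=\emptyset$. If $\lambda(\bar c)=0$, take every $\theta_n$ to be a fixed positive multiple of $\bar c$ lying in $\Theta$. Then $y_n\in S_3$, so $\operatorname{SuMax}S_3=\emptyset$. ∎

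**Theorem 3.7 (Strong and Converse Duality).** *Let $Y$ be a Banach space. Assume (B), and suppose that the constraint is not idle. The following are equivalent.*

(a) *(LWD) has a super maximizer.*

(b) *(SOP) has a super minimizer at which strong duality holds for (LWD).*

(c) *(SOP) has a super minimizer, and strong duality holds at every super minimizer for all four duals.*

(d) *For $i=1,2,3,4$,*
$$\operatorname{SuMax}S_i=\operatorname{Max}S_i=\operatorname{SuMin}F(\Omega)=\operatorname{bd}P\neq\emptyset.$$

(e) *$P\ne Y$, and $P+D_V\subset P$ for some $V\in\mathcal V$.*

*If $\Lambda_\partial=\emptyset$, then (LWD) may be replaced in (a) and (b) by any of the other three duals.*

*Proof.* Since (B) implies (A) at each super minimizer, (d) implies (c). The implications (c)⇒(b)⇒(a) are immediate, for any of the duals.

(e)⇒(d). The set $P$ is closed and convex, has interior points, and is not $Y$. In particular, $\operatorname{bd}P\ne\emptyset$. Let $y\in\operatorname{bd}P$. Some nonzero $\lambda\in Y^*$ attains its minimum over $P$ at $y$. It is nonnegative on $D_V$, so $\lambda\in\Theta^{st}$. Lemma 2.3 with $b=0$ gives a Lagrange quadruple $(y,v,\lambda,\mu)$ with $v\in-\mathcal K$ and $\mu(v)=0$. Therefore $y\in\operatorname{SuMin}F(\Omega)$, and $y\in S_i$ for every $i$. Since $y+D_V\subset\operatorname{int}P$, Theorem 3.3 shows that $y\in\operatorname{SuMax}S_i\subset\operatorname{Max}S_i$.

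An interior point $y$ of $P$ is not in $\operatorname{SuMin}F(\Omega)$, because $y-t\theta\in P$ for $\theta\in\Theta$ and small $t>0$. Hence $\operatorname{SuMin}F(\Omega)=\operatorname{bd}P$.

Now let $y\in\operatorname{Max}S_i$. By Theorem 3.3, $y\notin\operatorname{int}P$. Suppose $y\notin P$, and fix $y_0\in P$ and $\theta\in\Theta$. For large $t$, we have $y+t\theta\in y_0+D_V\subset P$. So $y+t\theta\in\operatorname{bd}P\subset S_i$ for some $t>0$, contrary to maximality. Thus $y\in\operatorname{bd}P$, and (d) follows.

(a)⇒(e). If $\Lambda_\partial\ne\emptyset$, then, as the constraint is not idle, Lemma 3.6 contradicts (a). So $\Lambda_\partial=\emptyset$. The rest of the argument applies to any $i$ with $\operatorname{SuMax}S_i\ne\emptyset$, and so also proves the last assertion.

Every nonzero functional bounded below on $P$ now belongs to $\Theta^{st}$. By Lemmas 2.3 and 3.1, $S_i$ contains every support point of $P$, that is, every point at which a nonzero functional attains its minimum over $P$. By the Bishop-Phelps theorem [1], the support points of a closed convex subset of a Banach space are dense in its boundary. Hence $\operatorname{bd}P\subset\operatorname{cl}S_i$.

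Choose $y_0\in\operatorname{SuMax}S_i$ and $V\in\mathcal V$ such that $O=y_0+D_V$ misses $S_i$. Being open, $O$ misses $\operatorname{bd}P$. Being connected, it is either contained in $P$ or disjoint from $P$. In the second case, separation gives a nonzero $\lambda$ that is bounded above on $O$ and below on $P$. Then $\lambda\in\Theta^{st}$, so $\lambda(y_0+t\theta)\to\infty$ as $t\to\infty$, a contradiction.

Thus $y_0+D_V\subset P$. For $y\in P$ and $d\in D_V$,
$$y+d=\lim_n\Big[\Big(1-\frac1n\Big)y+\frac1n(y_0+nd)\Big]\in P .$$
Finally, $P\ne Y$, since $y_0\notin\operatorname{int}P$ by Theorem 3.3. ∎

**Remark 3.8.** The implications (e)⇒(d)⇒(c) use only (B), and hold in locally convex spaces. Condition (e) itself forces $\Lambda_\partial=\emptyset$, by Lemma 2.1(ii). So, when $Y$ is Banach and (B) and (e) hold, the proof also identifies the admissible dilations: for every $i$, $y\in\operatorname{bd}P$ and $V\in\mathcal V$,
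$$S_i\cap(y+D_V)=\emptyset\iff P+D_V\subset P.$$

Condition (e) can hold although $\operatorname{int}\mathcal C=\emptyset$. Take $X=Y=\ell^1$, $\mathcal C=\ell^1_+$ with base $\{\theta\geq 0:\sum\theta_j=1\}$, $\mathcal K=\mathbb R_+$, and
$$F(x)=\{x\},\qquad G(x)=\Big\{\tfrac12\|x\|-\sum_jx_j-1\Big\}.$$
Then (B) holds, and (e) holds for every $V\in\mathcal V$ inside the ball of radius $1/3$.

**Corollary 3.9.** *Let $Y=\mathbb R^n$ and assume (B).*

(i) *If the constraint is not idle, then (LWD) has a super maximizer if and only if $P\ne\mathbb R^n$ and $\mathcal C\setminus\{0\}$ lies in the interior of the recession cone of $P$.*

(ii) *Let $n\ge2$ and $\mathcal C=\mathbb R^n_+$. If the constraint strictly raises the infimum of one of the $n$ criteria, then (LWD) has no super maximizer.*

*Proof.* The inclusion $P+D_V\subset P$ says that $D_V$ lies in the recession cone of $P$. Since $\operatorname{cl}\Theta$ is a compact subset of $\mathcal C\setminus\{0\}$, part (i) follows from Theorem 3.7. For (ii), apply Lemma 3.6 to a coordinate functional. ∎

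### 3.3. Mond-Weir and mixed strong duality

The values of the two Mond-Weir duals lie in $F(X)$. When this set is bounded, a truncated form of (3.2) is enough.

**Theorem 3.10 (Strong Duality).** *Assume (A), and suppose that for some $V\in\mathcal V$,*
$$\bar y+t(\Theta+V)\subset\operatorname{cl}P\qquad(0<t\le1).\tag{3.5}$$
*Then strong duality holds at $(\bar x,\bar y)$ for each dual with $\sup\varphi(S_i)<\infty$. In particular, it holds for (MWD) and (MMWD) if $F(X)$ is bounded.*

*Proof.* Choose $r\ge1$ with $\varphi(y-\bar y)\le r$ on $S_i$, and put $W=r^{-1}V$. Suppose that $y=\bar y+t(\theta+w)\in S_i$ with $t>0$, $\theta\in\Theta$ and $w\in W$. Since $\varphi(\theta+w)>1$, we have $t<r$.

If $t\le1$, then $y\in\operatorname{int}\operatorname{cl}P$ by (3.5). If $t>1$, then $tw\in V$, and
$$y=\bar y+(\theta+tw)+(t-1)\theta\in\bar y+\Theta+V+\mathcal C\subset\operatorname{int}\operatorname{cl}P.$$
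Both cases contradict Theorem 3.3. Hence $S_i\cap(\bar y+D_W)=\emptyset$. ∎

**Example 3.11.** Let $X=Y=\mathbb R^2$ with the Euclidean norm, $\mathcal C=\mathbb R^2_+$ and $\mathcal K=\mathbb R_+$.

(i) Fix $r\ge1$. Put $F(x)=\{x\}$ for $\|x\|\le r$, $F(x)=\emptyset$ otherwise, and $G(x)=\{\|x\|^2-1\}$. Then (B) holds, and $P$ is the unit disk plus $\mathcal C$, so (e) fails. The super minimal values are the unit vectors $\bar y$ with two negative coordinates. Each satisfies $\bar y+(\mathcal C\setminus\{0\})\subset\operatorname{int}P$, and hence (3.5), by compactness of $\operatorname{cl}\Theta$ and convexity. So both Mond-Weir duals have strong duality at every super minimizer.

If $r>1$, then (LWD) has no super maximizer, by Corollary 3.9(ii). If $r=1$, the constraint is idle and $S_1\subset F(X)-\mathcal C$, so Theorem 3.10 gives strong duality for (LWD) as well. Idle constraints must therefore be excluded from Theorem 3.7.

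(ii) Fix such a unit vector $\bar y$ and let $F(x)=\{x\}$ on $\mathbb R^2$. Put $G(x)=(\|x\|^2-1,\infty)$ for $x\ne\bar y$, and $G(\bar y)=[0,\infty)$. Each $L_T$ is the union of an open set and $\{\bar y\}$. Together with Lemmas 2.2 and 3.1, this gives $S_1=\{\bar y\}$. Thus (a) holds and (e) fails. Every hypothesis of Theorem 3.7 holds except closedness of the upper images, so that hypothesis cannot be omitted either.

The next theorem shows that, for a closed convex upper image with interior points, no condition on $(P,\bar y)$ weaker than (3.2) guarantees strong duality for any of the four duals. In normed spaces, the same is true of (3.5) for the Mond-Weir duals of bounded problems.

**Theorem 3.12.** *Let $Q\subset Y$ be closed and convex, with $\operatorname{int}Q\neq\emptyset$ and $Q+\mathcal C=Q$. Let $\bar y\in\operatorname{SuMin}Q$.*

(i) *For a suitable $(Z,\mathcal K)$, there is a problem satisfying (B), with $F$ the identity of $Y$, $G$ continuous and affine, and $P=Q$, for which strong duality at $(\bar y,\bar y)$ for any one of the four duals implies (3.2).*

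(ii) *Suppose that $Y$ is normed and $Q=A+\mathcal C$ with $A$ bounded. There is a problem satisfying (A) at $(\bar y,\bar y)$, with $F(X)$ bounded and $P=Q$, for which strong duality at that point for (MWD) or (MMWD) implies (3.5).*

*Proof.* Fix $y_1\in\operatorname{int}Q$ and put
$$\Lambda=\{\lambda\in Y^*:\lambda(y_1)-\inf\lambda(Q)=1\}\subset\mathcal C^+.$$
This set is equicontinuous, and every nonzero functional bounded below on $Q$ has a positive multiple in it. By Lemma 2.1, some $\nu\in\Theta^{st}$ is bounded below on $Q$.

If $y\notin Q$, strictly separate $y$ from $Q$, add a small positive multiple of $\nu$ to the separating functional, and normalize. This gives
$$\lambda\in\Lambda\cap\Theta^{st}\quad\text{with}\quad\lambda(y)<\inf\lambda(Q).\tag{3.6}$$

Let $X=Y$, let $Z=\ell^\infty(\Lambda)$ with its nonnegative cone, and put $G(x)=\{g(x)\}$, where
$$g(x)(\lambda)=\inf\lambda(Q)-\lambda(x)=\lambda(y_1-x)-1.$$
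The map $g$ is continuous and affine, $g(y_1)\in-\operatorname{int}\mathcal K$, and $g(x)\in-\mathcal K$ exactly when $x\in Q$. Let $\delta_\lambda\in\mathcal K^+$ be evaluation at $\lambda$. The function $\lambda+\delta_\lambda\circ g$ is constant. Hence, when $F$ is a restriction of the identity, $(x,g(x),\lambda,\delta_\lambda)$ is a Lagrange quadruple for every $x$ in its domain and every $\lambda\in\Lambda\cap\Theta^{st}$.

(i) Let $F(x)=\{x\}$ on $Y$. Then $E$ is convex and $P_b=\{x:g(x)\in b-\mathcal K\}$, so (B) holds and $P=Q$. Suppose that $S_i\cap(\bar y+D_V)=\emptyset$ and that some $y\in\bar y+D_V$ lies outside $Q$. Take $\lambda$ as in (3.6), fix $\theta\in\Theta$, and choose $s>0$ with $\lambda(y+s\theta)=\inf\lambda(Q)$. Then $\delta_\lambda(g(y+s\theta))=0$, so $y+s\theta\in S_i$ by Lemma 3.1. But $y+s\theta\in\bar y+D_V$, a contradiction.

(ii) Restrict the identity to a closed ball $B$ containing $A$, $y_1$, $\bar y$, and all points within distance $1$ of $\bar y+\Theta$. Then $E$ is convex, (A) holds, and $P=(B\cap Q)+\mathcal C=Q$. By (3.6), $B\setminus Q\subset S_4\subset S_2$.

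If strong duality holds for $i=2$ or $i=4$, choose $V\in\mathcal V$ inside the unit ball with $S_i\cap(\bar y+D_V)=\emptyset$. The set $\bar y+\Theta+V$ lies in $B$ and misses $S_i$, so it lies in $Q$. Convexity of $Q$ gives (3.5). ∎

### 3.4. Strong duality for restricted duals

Hypothesis (A) alone suffices if one dilation is fixed for the whole dual problem. This amounts to ordinary duality with respect to a dilating cone, and we record it to complete the correction of [13].

For $W\in\mathcal V$, the *$W$-restricted* duals are obtained as follows. To (LWD) and (MWD), add the constraint $L_T\cap(u+Tv-D_W)=\emptyset$. To (MLWD) and (MMWD), add the constraint that $\lambda>0$ on $D_W$. By Lemma 2.1, each original feasible set is the union of its restricted versions.

**Theorem 3.13 (Strong Duality).** *Under (A), there is $V\in\mathcal V$ such that, for every $W\in\mathcal V$ with $W\subset V$, strong duality holds at $(\bar x,\bar y)$ for all four $W$-restricted duals.*

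*Proof.* Take $(\lambda,\mu)$ from Lemma 2.2, and choose $V$ with $\lambda>0$ on $D_V$. For $W\subset V$, the dual points supplied by Lemma 3.1 satisfy the added constraints and have value $\bar y$.

As in Lemma 3.1, every value $y$ of a $W$-restricted dual lies in $y'-\mathcal C$ for some $y'$ and $T\in L_+(\mathcal K,\mathcal C)$ with $L_T\cap(y'-D_W)=\emptyset$. The proof of Theorem 3.3 then gives $P\cap(y-D_W)=\emptyset$, with the same $W$ for all $y$. Since $\bar y\in P$, no such $y$ lies in $\bar y+D_W$. Lemma 2.1(i) completes the proof. ∎
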